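\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\E}{{\mathbb E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\tf}{{\tilde f}}
\newcommand{\tlambda}{{\tilde \lambda}}
\newcommand{\tLambda}{{\tilde \Lambda}}
\newcommand{\tD}{{\tilde D}}
\newcommand{\tC}{{\tilde C}}
\newcommand{\tS}{{\tilde S}}
\newcommand{\bPi}{{\bar \Pi}}
\newcommand{\pfa}{\text{PFA}}
\newcommand{\add}{\text{ADD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Exact Delay of Quickest Change Detection under Post-Change Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the average detection delay (ADD) of the cumulative sum (CUSUM) and Shiryaev-Roberts (SR) procedures when they use an incorrect post-change model and are tuned to a probability of false alarm (PFA) $\alpha$. Wu and Yang stated the asymptotic bound $|\log\alpha|/\mu$, where $\mu$ is a difference of two Kullback-Leibler divergences. We show that the best constant for general dependent data is $1/(\kappa\mu)$, where $\kappa\ge1$ is a moment index that does not involve the true post-change model. No large deviation principle is assumed, and our dependence condition is implied by each of complete convergence, Lai's condition, and summable strong mixing. Among mixing rates, summability is also necessary. For Markov-modulated data, the ADD of both procedures is found up to a vanishing error. Finally, when the prior has an exponential tail, time-varying thresholds give a logarithmic delay for either sign of $\mu$ under a weak law of large numbers alone. In the example of Wu and Yang, the mismatched detectors turn out to be asymptotically faster than the matched ones at equal PFA.
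\end{abstract}

\section{Introduction}

Many monitoring systems must raise an alarm soon after the distribution of a data stream changes. Quickest change detection describes the tradeoff between the delay of the alarm and the risk that it is false. When the change point has a prior distribution, these are measured by the average detection delay (ADD) and the probability of false alarm (PFA).

The classical detectors are the Shiryaev procedure \cite{Shiryaev63}, the cumulative sum (CUSUM) procedure \cite{Page54,Lorden71}, and the Shiryaev-Roberts (SR) procedure \cite{Shiryaev63,Roberts66}. Their analysis for dependent data relies on strengthened laws of large numbers for the log-likelihood ratio. Lai \cite{Lai98} assumes a conditional law that is uniform over the past. Tartakovsky and Veeravalli \cite{TV05} assume $r$-quick convergence. Tartakovsky \cite{Tartakovsky17} relaxes this to $r$-complete convergence, and notes that the strong law alone does not ensure a finite delay. Fuh and Tartakovsky \cite{FT19} give higher-order approximations for correctly specified hidden Markov models.

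In practice the post-change model is seldom correct. Misspecified procedures are studied under minimax criteria in \cite{MF17}. For dependent data and $\pfa\le\alpha$, the main theorem of Wu and Yang \cite[Theorem 1]{WY16} states that the mismatched CUSUM and SR procedures satisfy
\begin{align}\label{eqn:wy}
\limsup_{\alpha\to0}\frac{\add}{|\log\alpha|}\le\frac1\mu,\qquad \mu=D_{10}-\tD_{11}>0,
\end{align}
whenever two normalized log-likelihood ratios converge in probability to $D_{10}$ and $\tD_{11}$. The closest later work is by Cooper and Meyn \cite{CM24,CM26}, who study mismatched CUSUM with a penalty on the earliness of false alarms. They identify the false alarm exponent as the point where a cumulant generating function equals the tail exponent of the prior. For dependent data they assume a sample-path large deviation principle and the existence of the constant term in the mean passage time.

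In this paper, we correct and sharpen \eqref{eqn:wy}. Theorem \ref{thm:main} replaces $1/\mu$ by the exact constant $1/(\kappa\mu)$. It covers both procedures, every prior with a finite mean, and higher moments of the delay. The index $\kappa$ extends the exponent of \cite{CM24,CM26} to arbitrary pre-change models, and the dependence condition is weaker than those of \cite{Lai98} and \cite[Theorem 3.1]{Tartakovsky17}. Theorem \ref{thm:sharp} shows that \eqref{eqn:wy} is false under its original hypotheses, and identifies the mixing rates under which it holds. Theorem \ref{thm:third} gives the ADD up to $o(1)$ for Markov-modulated data; it also shows that the $\frac12\log\log$ term reported in \cite{CM26} is absent for independent samples with a geometric prior. Theorem \ref{thm:any} uses time-varying thresholds and a prior with an exponential tail. It improves \eqref{eqn:wy} with no condition on dependence and none on the sign of $\mu$.

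\section{Problem Formulation}

We write $a^+=\max(a,0)$ and $a\wedge b=\min(a,b)$. The notation $f\sim g$ means $f/g\to1$, and $1/\infty=0$.

\subsection{System Model}

The observations are $x_1,x_2,\ldots$. The change point $\theta\ge1$ has prior $\pi_k=\pr(\theta=k)$, tail $\bPi_n=\pr(\theta>n)$, and mean $\bar\theta$. We assume $\bar\theta<\infty$ throughout. The prior is said to have \emph{tail exponent} $d$ if $-n^{-1}\log\bPi_n\to d\in[0,\infty)$.

Under $\pr_k$, the conditional density of $x_n$ given the past is $f_{0,n}$ for $n<k$ and $f_{1,n}$ for $n\ge k$. Under $\pr_\infty$ there is no change, and $\pr$ is the joint law of $\theta$ and the data. As in \cite{Tartakovsky17}, $f_{1,n}$ may depend on $k$. This freedom is used only in the converse part of Theorem \ref{thm:sharp}(b). We assume $f_{1,n}\ll f_{0,n}$ and put $\Lambda_{k:n}=\prod_{i=k}^n f_{1,i}/f_{0,i}$, evaluated at the data.

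\subsection{Detection Procedures}

A procedure is a stopping time $\tau$ of the observations. For $r\ge1$, let
\begin{align}
\pfa(\tau)=\pr(\tau<\theta)=\sum_{n\ge1}\bPi_n\pr_\infty(\tau=n),\qquad
\add_r(\tau)=\E[(\tau-\theta)^r\mid\tau\ge\theta],
\end{align}
and let $\add=\add_1$.

We recall a lower bound from \cite{TV05}; see also \cite[Lemma 3.1]{Tartakovsky17}. Suppose the prior has tail exponent $d$, and $n^{-1}\log\Lambda_{k:k+n}\to D_{10}\in(0,\infty)$ almost surely (a.s.) under every $\pr_k$. Then any procedures with $\pfa(\tau_\alpha)\le\alpha$ satisfy
\begin{align}\label{eqn:tv}
\liminf_{\alpha\to0}\frac{\add(\tau_\alpha)}{|\log\alpha|}\ge\frac1{D_{10}+d}.
\end{align}

\subsection{Procedures with Mismatched Models}

The detector replaces $f_{1,n}$ by a conditional density $\tf_{1,n}$ with the same support as $f_{0,n}$. Put $\tlambda_n=\tf_{1,n}/f_{0,n}$ and $\tLambda_{k:n}=\prod_{i=k}^n\tlambda_i$. The CUSUM and SR statistics are
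\begin{align}\label{eqn:rec}
\tC_n=\max_{k\le n}\tLambda_{k:n}=\max(1,\tC_{n-1})\tlambda_n,\qquad
\tS_n=\sum_{k\le n}\tLambda_{k:n}=(1+\tS_{n-1})\tlambda_n,
\end{align}
with $\tC_0=\tS_0=0$. We let $T_n$ denote either statistic, and write
\begin{align}
\tau(A)=\inf\{n:T_n\ge A\},\qquad h=\log A,\qquad A>1.
\end{align}
The threshold tuned to level $\alpha$ is
\begin{align}
A_\alpha=(1+\alpha)\inf\{A>1:\pfa(\tau(A))\le\alpha\}.
\end{align}
The factor $1+\alpha$ ensures $\pfa(\tau(A_\alpha))\le\alpha$ when the infimum is not attained. This threshold does not depend on the true post-change model.

Define the post-change scores and their sums by
\begin{align}
Y_n=\log\tlambda_{\theta+n-1},\qquad Z_n=Y_1+\cdots+Y_n,\qquad Z_0=0.
\end{align}
The hypotheses of \cite{WY16} are that, for every $k$,
\begin{align}\label{eqn:wyhyp}
\frac1n\log\Lambda_{k:k+n}\to D_{10},\qquad
\frac1n\log\frac{\Lambda_{k:k+n}}{\tLambda_{k:k+n}}\to\tD_{11}
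\quad\text{in }\pr_k\text{-probability}.
\end{align}
Subtracting and averaging over $k$ gives
\begin{align}\label{eqn:wlln}
Z_n/n\to\mu=D_{10}-\tD_{11}\quad\text{in }\pr\text{-probability}.
\end{align}
Our upper bounds use \eqref{eqn:wyhyp} only through \eqref{eqn:wlln}.

\section{Impacts of Model Mismatch on PFA}

This section finds the rate at which the PFA decays with the threshold. We do not use the bound $\pfa\le1/A$ of \cite[Lemma 4]{WY16}, which cannot hold for all priors. For independent and identically distributed (i.i.d.) samples with $\tf_1\neq f_0$, CUSUM stops $\pr_\infty$-a.s., so its PFA approaches one as the prior moves to later times.

\subsection{General Models}

Define
\begin{align}\label{eqn:kappa}
H(s)=\sum_{k\ge1}\pi_k\E_\infty T_{k-1}^s,\qquad \kappa=\sup\{s\ge1:H(s)<\infty\}.
\end{align}
Since $\E_\infty T_n\le\E_\infty\tS_n=n$, we have $H(1)\le\bar\theta$ and $\kappa\in[1,\infty]$.

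\begin{lemma}\label{lem:pfa}
In every model, $\pfa(\tau(A))\le H(s)A^{-s}$ for $s\ge1$, and
\begin{align}\label{eqn:thr}
\limsup_{\alpha\to0}\frac{\log A_\alpha}{|\log\alpha|}=\frac1\kappa.
\end{align}
\end{lemma}
\begin{IEEEproof}
Under $\pr_\infty$, $\tlambda_n$ has conditional mean one, so $T_n$ is a nonnegative submartingale by \eqref{eqn:rec}. Doob's inequality gives $\pr_\infty(\tau(A)<k)\le A^{-s}\E_\infty T_{k-1}^s$. Averaging over $k$ proves the first claim, and hence ``$\le$'' in \eqref{eqn:thr}.

Suppose the upper limit is less than $1/t$ for some $t>\kappa$, and let $T^*=\max_{n<\theta}T_n$. Then $\pr(T^*\ge A)=\pfa(\tau(A))\le A^{-t}$ for all large $A$. For $\kappa<s<t$ this gives $H(s)\le\E(T^*)^s<\infty$, a contradiction.
\end{IEEEproof}

To evaluate $\kappa$, define for $s\ge1$
\begin{align}
M_n(s)=\max_{k\le n}\E_\infty\tLambda_{k:n}^s,\qquad \psi(s)=\limsup_{n\to\infty}\frac1n\log M_n(s).
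\end{align}

\begin{lemma}\label{lem:kappa}
Suppose the prior has tail exponent $d$. The following hold for both procedures.

(a) If $d>0$, then $\kappa=\sup\{s\ge1:\psi(s)<d\}$. In particular, $\kappa>1$ if $\psi(s)<\infty$ for some $s>1$. If $d=0$ and $\psi(s)>0$ for all $s>1$, then $\kappa=1$.

(b) Suppose $1<\kappa<\infty$, $\psi(\kappa)=d>0$, $\psi$ is differentiable at $\kappa$, and $n^{-1}\log\E_\infty\tLambda_{1:n}^s\to\psi(s)$ for $s$ near $\kappa$. Then \eqref{eqn:thr} holds as a limit.
\end{lemma}
\begin{IEEEproof}
(a) Both $\E_\infty T_n^s$ and $M_n(s)$ are nondecreasing in $n$. Also $M_n(s)\le\E_\infty T_n^s\le n^sM_n(s)$, by Minkowski's inequality. Thus, for every $n$,
\begin{align}
\bPi_nM_n(s)\le H(s)\le\sum_{j\ge1}\bPi_j\,j^sM_j(s).
\end{align}
Hence $\psi(s)<d$ implies $H(s)<\infty$, which in turn implies $\psi(s)\le d$. The function $\psi$ is convex and $\psi(1)=0$. So if $d>0$ and $\psi(s)\le d$, then $\psi<d$ on $[1,s)$. If $\psi$ is finite at some $s>1$, convexity also gives $\psi(1+)=0$. The claims follow.

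(b) We use the standard tilting argument, as in \cite{GW94}. Let $m=\psi'(\kappa)$, which is positive by convexity. Under the law with $\pr_\infty$-density proportional to $\tLambda_{1:n}^\kappa$, Chernoff's bound shows that $n^{-1}\log\tLambda_{1:n}\to m$ in probability. For $0<\epsilon<m$ it follows that
\begin{align}
\pr_\infty\big(\log\tLambda_{1:n}\ge(m-\epsilon)n\big)\ge e^{(d-\kappa(m+\epsilon))n+o(n)}.
\end{align}
Take $n=\lceil h/(m-\epsilon)\rceil$ and multiply by $\bPi_n$ to bound the PFA from below. Letting $\epsilon\to0$ and using Lemma \ref{lem:pfa}, we get $\pfa(\tau(A))=A^{-\kappa+o(1)}$.
\end{IEEEproof}

\subsection{Markov-Modulated Models}

Sharper results hold under the following assumptions. Write $y_n=\log\tlambda_n$.
\begin{itemize}
\item[M1)] There is a finite-state process $J_0,J_1,\ldots$, possibly hidden, with $J_0$ independent of $\theta$. Under $\pr_k$, given $J_0$ and $(J_i,y_i)_{i<n}$, the pair $(J_n,y_n)$ has law $K_0(J_{n-1};\cdot)$ if $n<k$ and $K_1(J_{n-1};\cdot)$ if $n\ge k$. Each kernel has an irreducible state chain. Each is nonarithmetic: the total score over a return cycle to a state is not concentrated on any lattice $\delta\mathbb Z$.
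\item[M2)] $\bPi_n\sim c_0n^\beta e^{-dn}$, with $c_0,d>0$ and $\beta\in\mathbb R$.
\item[M3)] For some $\kappa,\epsilon_0>0$, the matrix $B(s)_{ij}=\int e^{sy}K_0(i;j,dy)$ is finite on $[0,\kappa+\epsilon_0]$, and $B(\kappa)$ has Perron root $e^d$.
\item[M4)] Under $K_1$ the scores have finite second moments and stationary mean $\mu>0$.
\end{itemize}
The i.i.d.\ case has a single state. Lemma \ref{lem:exact} will show that the number $\kappa$ in M3 agrees with \eqref{eqn:kappa}.

We use Kesten's Markov renewal theorem \cite[Theorem 1]{Kesten74} in the following form. For a finite, irreducible, nonarithmetic kernel with finite positive mean, the state and the overshoot at the first passage above $x$ converge in law as $x\to\infty$. The limit $(J^*,\chi)$ does not depend on the initial state, and $\chi$ has a density.

For $n\ge1$ we have $\log T_{\theta+n-1}=Z_n+\xi_n$, where
\begin{align}\label{eqn:xi}
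e^{\xi_n}=\max\Big(\tC_{\theta-1},\max_{0\le j<n}e^{-Z_j}\Big)\ \text{ for CUSUM},\qquad
e^{\xi_n}=\tS_{\theta-1}+\sum_{j=0}^{n-1}e^{-Z_j}\ \text{ for SR}.
\end{align}
When the post-change mean is positive, $0\le\xi_n\uparrow\xi<\infty$ a.s. Write $\tau=\tau(A)$, $\sigma=\tau-\theta+1$ and $O_h=\log T_\tau-h$. Let ${\cal G}_n$ be generated by $\theta$, $J_0$ and $(J_i,y_i)_{i<\theta+n}$. The next lemma adapts the nonlinear renewal argument of Lai and Siegmund \cite{LS77}.

\begin{lemma}\label{lem:over}
Assume M1, with a finite post-change mean $\mu>0$. As $h\to\infty$, $\tau/h\to1/\mu$ a.s. For every real ${\cal G}_\infty$-measurable $U$, the triple $(U,J_\tau,O_h)$ converges in law to $(U,J^*,\chi)$, with $(J^*,\chi)$ independent of $U$.
\end{lemma}
\begin{IEEEproof}
The first claim holds because $(Z_n+\xi_n)/n\to\mu$ a.s. For the second, approximation in probability lets us assume that $U$ is ${\cal G}_m$-measurable for all large $m$. Fix such an $m$ and $\epsilon>0$. Let $t$ be the first $n>m$ with $Z_n>h-\xi_m-\epsilon$, and let $R$ be the overshoot. Kesten's theorem, applied conditionally on ${\cal G}_m$, gives the stated limit for $(U,J_{\theta+t-1},R)$.

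On the event $\{\sigma>m,\ \xi-\xi_m<\epsilon,\ R>\epsilon\}$ we have $\sigma=t$ and $R-\epsilon\le O_h\le R$. The probability of its complement has upper limit at most $\pr(\xi-\xi_m\ge\epsilon)+\pr(\chi\le\epsilon)$. Let $m\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

Let $v$ be a positive right Perron eigenvector of $B(\kappa)$, and put $p_0=1-e^{-d}$. Let $\Q$ be the auxiliary model in which $\theta$ is geometric with parameter $p_0$, and $K_1$ is replaced by
\begin{align}
K_\kappa(i;j,dy)=e^{\kappa y-d}\,\frac{v(j)}{v(i)}\,K_0(i;j,dy).
\end{align}
This is an irreducible, nonarithmetic probability kernel with exponential moments near zero. Its definition gives
\begin{align}\label{eqn:neg}
\E_\Q e^{-\kappa Z_n}\le c_1e^{-dn},\qquad c_1=\max v/\min v.
\end{align}
By Jensen's inequality, its stationary mean $\mu_\kappa$ is at least $d/\kappa$. Define
\begin{align}
V_n=\frac{T_n^\kappa}{\sum_{k\le n}\tLambda_{k:n}^\kappa/v(J_{k-1})}.
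\end{align}
Dividing the numerator and the denominator by $\tLambda_{\theta:n}^\kappa$ shows that $V_n$ converges $\Q$-a.s.\ to a limit $V\in(0,\infty)$.

\begin{lemma}\label{lem:exact}
Under M1--M3, $\pfa(\tau(A))\sim\Gamma(\log A)^\beta A^{-\kappa}$ as $A\to\infty$, where
\begin{align}\label{eqn:Gamma}
\Gamma=\frac{c_0}{p_0\,\mu_\kappa^{\beta}}\;\E_\Q[V]\;\E_\Q\!\left[\frac{e^{-\kappa\chi}}{v(J^*)}\right]\in(0,\infty).
\end{align}
\end{lemma}
\begin{IEEEproof}
We change measure to a mixture over change points, a device used in \cite{YP98,TV05}. Summing over $\theta$, the density of $\Q$ with respect to $\pr_\infty$ for the process $(J_i,y_i)$ up to time $n$ is $e^{-dn}(1+p_0v(J_n)T_n^\kappa/V_n)$. Since $\tau<\infty$ $\Q$-a.s.,
\begin{align}\label{eqn:identity}
\frac{A^\kappa\,\pfa(\tau)}{h^\beta}
=\E_\Q\left[\frac{e^{d\tau}\bPi_\tau}{h^\beta}\cdot\frac1{A^{-\kappa}+p_0v(J_\tau)e^{\kappa O_h}/V_\tau}\right].
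\end{align}
Apply Lemma \ref{lem:over} under $\Q$. The first factor tends to $c_0\mu_\kappa^{-\beta}$, and the second converges in law to $Ve^{-\kappa\chi}/(p_0v(J^*))$. The product is at most a constant times $(\tau/h)^\beta\sup_nV_n$. For uniform integrability, it suffices to bound all moments of these two factors for large $h$.

First, $V_n\le(\max v)(\tS_n/\tC_n)^\kappa$. Each term of $\tS_n$ is at most $\tC_n$, and $\tLambda_{\theta+j:n}=e^{-Z_j}\tLambda_{\theta:n}$. Hence
\begin{align}
\tS_n/\tC_n\le\theta+\sum_{j\ge1}(1\wedge e^{-Z_j}).
\end{align}
For $p\ge\max(1,\kappa)$, the $j$th summand has $L^p(\Q)$ norm at most $(c_1e^{-dj})^{1/p}$ by \eqref{eqn:neg}. Thus $\sup_nV_n$ has all moments.

Second, \eqref{eqn:neg} gives $\Q(\tau\ge\theta+n)\le\Q(Z_n<h)\le c_1e^{\kappa h-dn}$. This bounds the positive moments of $\tau/h$. For the negative moments, let $\epsilon=1\wedge\epsilon_0$, and let $c_2\ge1$ bound the conditional mean of $e^{\epsilon y}$ under $K_0$ and $K_\kappa$. For $0<\delta<1$,
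\begin{align}
\Q(\tau\le\delta h)\le e^{-\epsilon h}\sum_{k\le n\le\delta h}\E_\Q\tLambda_{k:n}^\epsilon\le h^2e^{-\epsilon h}c_2^{\delta h}.
\end{align}
For small $\delta$ this decays exponentially in $h$. Since $\tau\ge1$, the negative moments of $\tau/h$ are bounded as well.
\end{IEEEproof}

\section{ADD with Mismatched Models}

The first three subsections treat $\mu=D_{10}-\tD_{11}>0$. The last one allows either sign.

\subsection{$D_{10}-\tD_{11}>0$: The Exact Constant}

We return to the general model and define
\begin{align}
W_n=\max_{0\le i<j\le n}(Z_j-Z_i),\qquad \nu(h)=\inf\{n\ge1:W_n\ge h\}.
\end{align}
For both procedures,
\begin{align}\label{eqn:dom}
(\tau(A)-\theta+1)^+\le\nu(h).
\end{align}
Fix $r\ge1$, put $\gamma=3^{-r}/2$, and let
\begin{align}
b(n)=\sup_E\big[\pr(E\cap\{W_{3n}<\mu n/2\})-\gamma\pr(E)\big]\ge0,
\end{align}
where $E$ ranges over the events determined by $Y_1,\ldots,Y_n$. Our dependence condition is
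\begin{align}\label{eqn:B}
\sum_{n\ge1}n^{r-1}b(n)<\infty.
\end{align}
Let $a_Y(n)$ be the strong mixing coefficient of $(Y_i)$ under $\pr$. This is the supremum of $|\pr(E\cap F)-\pr(E)\pr(F)|$ over all $m$, all $E$ determined by $(Y_i)_{i\le m}$, and all $F$ determined by $(Y_i)_{i>m+n}$.

\begin{lemma}\label{lem:cond}
Assume \eqref{eqn:wlln} with $\mu>0$. Then $b(n)\le a_Y(n)$ for all large $n$, and each of the following implies \eqref{eqn:B}:
\begin{itemize}
\item[(i)] $\sum_nn^{r-1}\pr(Z_n<\mu n/2)<\infty$;
\item[(ii)] $\operatorname{ess\,sup}\pr(Z_{2n}-Z_n<\mu n/2\mid Y_1,\ldots,Y_n)\to0$;
\item[(iii)] $\sum_nn^{r-1}a_Y(n)<\infty$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The event $\{W_{3n}<\mu n/2\}$ is contained in $F_i=\{Z_{in}-Z_{(i-1)n}<\mu n/2\}$ for $i=1,2,3$. Using $F_1$ gives $b(n)\le\pr(F_1)$, which settles (i). Using $F_2$ shows that $b(n)=0$ for large $n$ under (ii). Finally, $\pr(F_3)\to0$ by \eqref{eqn:wlln}, so $\pr(E\cap F_3)\le\gamma\pr(E)+a_Y(n)$ for large $n$.
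\end{IEEEproof}

Condition (i) is the left-tail condition of \cite[Eq.~(3.5)]{Tartakovsky17}, applied to the mismatched scores with the single value $\epsilon=\mu/2$. Condition (ii) follows from the uniform conditional law of \cite{Lai98}. Condition (iii) involves no moments of the scores, no stationarity, and no rate in \eqref{eqn:wlln}. Series of mixing coefficients also govern rates in the strong law \cite{Berbee87,Rio95}, but there they are combined with boundedness or tail assumptions.

The arguments in \cite{Lai98} and \cite[Theorem 3.3]{Tartakovsky17} use blocks of equal length. The next lemma uses blocks that grow geometrically, which is why no uniformity in time is needed.

\begin{lemma}\label{lem:block}
Assume \eqref{eqn:wlln} with $\mu>0$. For every $\epsilon>0$ there is $c_\epsilon<\infty$ such that, for all $h>0$ and $1\le N\le\infty$,
\begin{align}\label{eqn:block}
\E(\nu(h)\wedge N)^r\le(1+\epsilon)\Big(\frac h\mu\Big)^r+r6^r\sum_{n\le N}n^{r-1}b(n)+c_\epsilon.
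\end{align}
\end{lemma}
\begin{IEEEproof}
By monotonicity, it suffices to treat large $h$ and finite $N$. Let $u(t)=\pr(\nu(h)>t)$ and $t_0=\lceil2h/\mu\rceil$. By \eqref{eqn:wlln}, $u((1+\delta)h/\mu)\to0$ as $h\to\infty$ for every $\delta>0$. Therefore
\begin{align}\label{eqn:head}
\int_0^{t_0}rt^{r-1}u(t)\,dt\le(1+o(1))(h/\mu)^r,\qquad u(t_0)\to0.
\end{align}
This settles the case $N\le t_0$.

For an integer $n\ge t_0$ we have $h\le\mu n/2$, so $\{W_{3n}<h\}\subset\{W_n<h\}\cap\{W_{3n}<\mu n/2\}$. Thus $u(3n)\le\gamma u(n)+b(n)$. Since $u(t)=u(\lfloor t\rfloor)$ and $u$ is nonincreasing,
\begin{align}
u(3t)\le\gamma u(t)+b(\lfloor t\rfloor),\qquad t\ge t_0.
\end{align}
For $N>t_0$, let $I(N)=\int_{t_0}^Nrt^{r-1}u(t)\,dt$. Splitting $I(3N)$ at $3t_0$ and rescaling the second part gives
\begin{align}
I(N)\le I(3N)\le(3t_0)^ru(t_0)+3^r\gamma I(N)+3^r\int_{t_0}^Nrt^{r-1}b(\lfloor t\rfloor)\,dt.
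\end{align}
Now $3^r\gamma=1/2$, $I(N)<\infty$, and $t\le2\lfloor t\rfloor$. Hence
\begin{align}
I(N)\le2(3t_0)^ru(t_0)+r6^r\sum_{n\le N}n^{r-1}b(n).
\end{align}
The first term is $o(h^r)$ and does not depend on $N$. Adding \eqref{eqn:head} completes the proof.
\end{IEEEproof}

Lemmas \ref{lem:pfa} and \ref{lem:block} lead to the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eqn:wlln} with $\mu>0$, and \eqref{eqn:B} for some $r\ge1$. For either procedure, with $\kappa$ as in \eqref{eqn:kappa},
\begin{align}\label{eqn:main}
\limsup_{\alpha\to0}\frac{\add_r(\tau(A_\alpha))}{|\log\alpha|^r}\le\frac1{[\kappa(D_{10}-\tD_{11})]^r}.
\end{align}
If the convergence in \eqref{eqn:wlln} is almost sure, then equality holds, and no other thresholds with $\pfa\le\alpha$ give a smaller upper limit. If, in addition, \eqref{eqn:thr} holds as a limit, so does \eqref{eqn:main}.
\end{theorem}
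\begin{IEEEproof}
By \eqref{eqn:dom}, $\add_r(\tau(A_\alpha))\le\E\,\nu(\log A_\alpha)^r/(1-\alpha)$. Lemma \ref{lem:block} with $N=\infty$ and Lemma \ref{lem:pfa} give \eqref{eqn:main}.

Now suppose $Z_n/n\to\mu$ a.s. Then $\max_{j\le n}|Z_j-\mu j|=o(n)$, so $W_n/n\to\mu$ a.s. The pathwise formula \eqref{eqn:xi} gives
\begin{align}
\max_{j<\theta+n}T_j\le\Big(n+\max_{j<\theta}\tS_j\Big)e^{W_n^+}.
\end{align}
Hence $\liminf_{A\to\infty}(\tau(A)-\theta)/\log A\ge1/\mu$ a.s. By Fatou's lemma,
\begin{align}
\add_r(\tau(A))\ge(1-o(1))(\log A/\mu)^r.
\end{align}
Every threshold with $\pfa\le\alpha$ is at least $A_\alpha/(1+\alpha)$. If $\kappa<\infty$, the remaining claims follow by applying this bound along any sequence of $\alpha$ that attains \eqref{eqn:thr}. If $\kappa=\infty$, they are immediate.
\end{IEEEproof}

By Lemma \ref{lem:kappa}, the constant in \eqref{eqn:main} is strictly smaller than that in \eqref{eqn:wy} whenever $d>0$ and $\psi$ is finite at some $s>1$. For stationary scores and $r=1$, equality holds as soon as the mean is finite and positive and $\sum_na_Y(n)<\infty$, by the ergodic theorem.

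\subsection{$D_{10}-\tD_{11}>0$: Sharpness of the Dependence Condition}

Condition \eqref{eqn:B} need not be necessary for an individual model. We show that it is sharp in terms of mixing rates, and we find the weaker rate that is needed if other procedures are allowed.

Let $1\ge a(0)\ge a(1)\ge\cdots$ tend to zero, and put $\Phi(n)=\sum_{j=0}^na(j)$. Let ${\cal M}(a)$ be the class of models that satisfy \eqref{eqn:wyhyp} with $\mu>0$ and have $a_Y\le a$. Define the truncated procedure
\begin{align}
\tau_\alpha'=\tau(A_{\alpha/2})\wedge N_\alpha,\qquad N_\alpha=\min\{n:\bPi_n\le\alpha/2\}.
\end{align}
A union bound gives $\pfa(\tau'_\alpha)\le\alpha$.

\begin{theorem}\label{thm:sharp}
(a) The procedures $\tau(A_\alpha)$ satisfy \eqref{eqn:wy} in every model of ${\cal M}(a)$ if and only if $\sum_na(n)<\infty$. If the series diverges, some model in ${\cal M}(a)$ has bounded, stationary, ergodic post-change scores, and $\add(\tau(A))=\infty$ for both procedures and every $A>1$.

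(b) Suppose the prior has a tail exponent. If
\begin{align}\label{eqn:iff}
\Phi(n)=o(|\log\bPi_n|),
\end{align}
then $\limsup_{\alpha\to0}\add(\tau'_\alpha)/|\log\alpha|\le1/(\kappa\mu)$ in every model of ${\cal M}(a)$. If \eqref{eqn:iff} fails, there is a model in ${\cal M}(a)$ in which no family of stopping times with $\pfa\le\alpha$ satisfies \eqref{eqn:wy}.
\end{theorem}
\begin{IEEEproof}
Both constructions use the following fact: if $F'$ is independent of $E$, then
\begin{align}\label{eqn:couple}
|\pr(E\cap F)-\pr(E)\pr(F)|\le\pr(F\triangle F').
\end{align}

(a) Sufficiency follows from Lemma \ref{lem:cond} and Theorem \ref{thm:main}. Suppose $\sum_na(n)=\infty$. For every interval of $\ell\ge1$ consecutive integers, independently place a Poisson number of copies with mean $q_\ell=(a(\ell-1)-a(\ell))/(4\ell)$. Let $e_n=1$ if $n$ is covered and $e_n=0$ otherwise. The mean number of placed intervals that contain $n$ given consecutive sites is
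\begin{align}
\eta(n)=\sum_{\ell\ge n}(\ell-n+1)q_\ell\le a(n-1)/4.
\end{align}
Deleting the intervals that start at or before $m$ makes $(e_i)_{i>m+n}$ independent of $(e_i)_{i\le m}$. The deletion alters the former sequence with probability at most $\eta(n+2)$. By \eqref{eqn:couple}, the stationary sequence $(e_n)$ has mixing coefficients at most $a(n)$, and is therefore ergodic. Also $\pr(e_1=1)\le1/4$, and
\begin{align}\label{eqn:runs}
\sum_{n\ge1}\pr(e_1=\cdots=e_n=1)\ge\frac12\sum_{n\ge1}\eta(n)\ge\frac14\sum_{\ell\ge1}\ell^2q_\ell=\frac1{16}\sum_{n\ge0}a(n)=\infty.
\end{align}

Let $x_n=(e_n,w_n)$, with $(e_n)$ independent of $\theta$. Before the change, the $w_n$ are independent fair bits. After it, $w_n=1-e_n$. The mismatched model keeps the law of $(e_n)$ and takes the $w_n$ to be independent Bernoulli$(3/4)$ bits, so $\tlambda_n=\frac12+w_n$. Then \eqref{eqn:wyhyp} holds almost surely, with $D_{10}=\log2$ and $\mu\ge\frac34\log\frac32-\frac14\log2>0$.

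If $T_{n-1}<A$ and $w_n=0$, then $T_n\le(1+T_{n-1})/2<A$. So the event $\{\tau(A)\ge\theta\}$ has positive probability, and no alarm occurs at a covered site after the change. This event is determined by $\theta$ and the pre-change bits, and is independent of $(e_{\theta+n-1})_{n\ge1}$. The ADD is thus at least the sum in \eqref{eqn:runs}.

(b) Assume \eqref{eqn:iff}. We have $N_\alpha\to\infty$ and $\bPi_{N_\alpha-1}>\alpha/2$. Lemma \ref{lem:cond} then gives
\begin{align}
\sum_{n\le N_\alpha}b(n)\le\Phi(N_\alpha-1)+O(1)=o(|\log\alpha|).
\end{align}
Since $(\tau'_\alpha-\theta)^+\le\nu(\log A_{\alpha/2})\wedge N_\alpha$, the bound follows from Lemmas \ref{lem:pfa} and \ref{lem:block}.

Now suppose $\Phi(m)\ge c|\log\bPi_m|$ for some $c>0$ and infinitely many $m$. Since $\Phi(m)=o(m)$, this forces $d=0$. Let $L$ be an unobserved lag, independent of $\theta$, with $\pr(L>n)=a(n)$. Given $\theta$ and $L$, let the observations be independent bits, fair before time $\theta+L$ and Bernoulli$(3/4)$ from then on. Let $\tf_1$ be Bernoulli$(3/4)$, and let $\tilde\pr_j$ be the law under which the bits switch at time $j$.

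Each $\pr_k$ is a countable mixture of measures equivalent to $\tilde\pr_k$. Hence $\Lambda_{k:n}/\tLambda_{k:n}$ converges $\pr_k$-a.s.\ to a finite positive limit. So \eqref{eqn:wyhyp} holds with $\tD_{11}=0$, and $\mu=D_{10}$ is the divergence between the two Bernoulli laws. For $i>L$, the scores $Y_i$ agree with an i.i.d.\ sequence independent of $L$ and of the fair bits. Thus $a_Y\le a$ by \eqref{eqn:couple}.

Any $\tau$ with $\pfa(\tau)\le\alpha$ satisfies $\pr_\infty(\tau\le n)\le\alpha/\bPi_n$ for all $n$. Splitting the delay at time $\theta+L$ gives
\begin{align}\label{eqn:split}
\E(\tau-\theta)^+=\sum_{k\ge1}\pi_k\sum_{n\ge0}a(n)\pr_\infty(\tau>k+n)+\E(\tau-\theta-L)^+.
\end{align}
Take $\alpha=\bPi_m/2$ along the above values of $m$. The terms with $k+n\le m$ contribute at least
\begin{align}
(\Phi(m)-\bar\theta)/2\ge(c/2-o(1))|\log\alpha|.
\end{align}
For the last term of \eqref{eqn:split}, fix $\epsilon\in(0,1)$ and put $n=\lfloor(1-\epsilon)|\log\alpha|/\mu\rfloor$. For each fixed $j$, a change of measure gives
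\begin{align}
\tilde\pr_j(\tau\le j+n)\le\frac{\alpha^{\epsilon/2}}{\bPi_{j+n}}
+\tilde\pr_j\big(\log\tLambda_{j:j+n}>(1-\epsilon/2)|\log\alpha|\big).
\end{align}
The first term vanishes because $d=0$, and the second by the law of large numbers. Averaging over $j=\theta+L$ yields $\pr(\tau-\theta-L>n)\to1$. Letting $\epsilon\to0$, we obtain $\limsup\add/|\log\alpha|\ge1/\mu+c/2$.
\end{IEEEproof}

The model in part (a) meets all hypotheses of \cite[Theorem 1]{WY16}, so that theorem requires an additional assumption. For a prior with a polynomial tail, \eqref{eqn:iff} reads $\sum_{j\le n}a(j)=o(\log n)$.

\subsection{$D_{10}-\tD_{11}>0$: The Delay up to a Vanishing Error}

Assume M1--M4. Let $g$ solve the finite Poisson equation $g(i)=\sum_j\int(y-\mu+g(j))K_1(i;j,dy)$. With $(J^*,\chi)$ now referring to $K_1$, define
\begin{align}
\Delta=\frac{\E\chi-\E\xi+\E g(J^*)-\E g(J_{\theta-1})}{\mu}-1.
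\end{align}
In the i.i.d.\ case one can take $g=0$.

\begin{theorem}\label{thm:third}
Under M1--M4, $\Delta$ is finite, and each procedure satisfies, as $\alpha\to0$,
\begin{align}\label{eqn:third}
\add(\tau(A_\alpha))=\frac{|\log\alpha|+\beta\log|\log\alpha|+\log(\Gamma\kappa^{-\beta})}{\kappa\mu}+\Delta+o(1).
\end{align}
The two procedures differ only through $V$ in \eqref{eqn:Gamma} and $\xi$ in $\Delta$.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:exact} and the monotonicity of the PFA, $\kappa\log A_\alpha$ equals the numerator in \eqref{eqn:third} up to $o(1)$. It remains to prove
\begin{align}\label{eqn:addh}
\add(\tau(A))=h/\mu+\Delta+o(1).
\end{align}

1) We first show that $\E\xi<\infty$. From \eqref{eqn:xi},
\begin{align}
\xi\le\log\theta+\sum_{n<\theta}y_n^++\sup_{j\ge0}(\mu j/2-Z_j)-\log(1-e^{-\mu/2}).
\end{align}
The first two terms are integrable. Cut the walk $\mu j/2-Z_j$ at the successive visits to a fixed state. Its cycle increments $X_1,X_2,\ldots$ are i.i.d.\ with a negative mean, say $-2c$. Let $U_i$ be its total variation over cycle $i$, and $U_0$ that over the initial segment. These are square integrable, by M4 and the geometric tails of the hitting times. The supremum is at most
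\begin{align}
U_0+\sup_{m\ge0}\sum_{i\le m}(X_i+c)+\sum_{m\ge0}(U_{m+1}-cm)^+.
\end{align}
The last sum is integrable because $\E U_1^2<\infty$. The middle term is integrable because a random walk with negative mean and finite variance has an integrable maximum \cite{KW56}.

2) Next we show that $O_h{\bf 1}\{\sigma\ge1\}$ is uniformly integrable. Let $t=\inf\{n:Z_n>h\}$. On $\{\sigma\ge1\}$ we have $\sigma\le t$ and $Z_\sigma\le Z_t$, so $0\le O_h\le Z_t-h+\xi$. By the strong law, there is $n_0$ such that, from every initial state, $Z_n>1$ for all $n\ge n_0$ with probability at least $1/2$. By the strong Markov property, the walk visits any unit interval at most $2n_0$ times on average. Splitting according to the position before the crossing gives
\begin{align}
\pr(Z_t-h>z)\le2n_0\sum_{l\ge0}\max_iK_1(i;\{y>z+l\}).
\end{align}
The right side does not depend on $h$, and is integrable over $z>0$ by M4.

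3) The process $Z_n-\mu n+g(J_{\theta+n-1})$ is a ${\cal G}_n$-martingale whose increments have bounded conditional absolute means. Lemma \ref{lem:cond}(ii) holds because the state space is finite. So the stopping time $\sigma^+$ has finite mean, by \eqref{eqn:dom} and Lemma \ref{lem:block}. On $\{\sigma\ge1\}$ we have $Z_\sigma=h+O_h-\xi_\sigma$. Optional stopping therefore gives
\begin{align}
\mu\,\E[\sigma\mid\sigma\ge1]=h+\E[O_h-\xi_\sigma+g(J_\tau)-g(J_{\theta-1})\mid\sigma\ge1].
\end{align}
Since $\pr(\sigma\ge1)\to1$, Lemma \ref{lem:over} and steps 1 and 2 yield \eqref{eqn:addh}.
\end{IEEEproof}

This proof and that of Lemma \ref{lem:exact} do not use the normalization of $\tlambda_n$, so they apply to any scores that satisfy M1--M4.

Formula \eqref{eqn:third} contains a $\log\log$ term only when the tail of the prior has a polynomial factor. In contrast, \cite[Eq.~(9)]{CM26} reports a term $(\log\log c)/(2\kappa\mu)$ in the minimum of $\E(\tau-\theta)^++c\,\E(\theta-\tau)^+$ over CUSUM thresholds. For i.i.d.\ samples and a geometric prior, \eqref{eqn:identity} gives
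\begin{align}
\E(\theta-\tau)^+=\frac{\pfa(\tau)}{p_0}\le\frac1{p_0(1+p_0A^\kappa)}.
\end{align}
With $A^\kappa=c$, the cost is at most $(\log c)/(\kappa\mu)+O(1)$ by \eqref{eqn:addh}. The reported term therefore does not occur in this case.

\subsection{$D_{10}-\tD_{11}$ of Either Sign}

For $\mu<0$, \cite[Theorem 2]{WY16} asserts that the ADD of CUSUM is infinite. This fails for i.i.d.\ samples with $\pr(Y_1>0)>0$: a long enough run of scores above a fixed positive level raises an alarm, and the waiting time for such a run has finite mean. With time-varying thresholds, the delay is in fact logarithmic. Define
\begin{align}
A_{k,n}=\inf_{s>0}\left(\frac{2n^3\,\bPi_n\,\E_\infty\tLambda_{k:n}^s}{\alpha}\right)^{1/s},\qquad
\hat\tau_\alpha=\inf\{n:\tLambda_{k:n}>A_{k,n}\text{ for some }k\le n\}.
\end{align}
This rule uses neither $f_1$ nor $\mu$. Optimizing over $s$ parallels the generalized likelihood ratio rules of \cite{Lorden71,Lai98} and the mixture rules of \cite{Tartakovsky19}. Here the true model need not belong to any parametric family. Let
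\begin{align}
\psi_1(s)=\limsup_{n\to\infty}\frac1n\log\E_\infty\tLambda_{1:n}^s,\qquad
\psi_1^*(\mu)=\sup_{s>0}\,[s\mu-\psi_1(s)].
\end{align}

\begin{theorem}\label{thm:any}
Suppose the prior has tail exponent $d>0$, and \eqref{eqn:wlln} holds with any real $\mu$. Then $\pfa(\hat\tau_\alpha)\le\alpha$ and
\begin{align}\label{eqn:any}
\limsup_{\alpha\to0}\frac{\add(\hat\tau_\alpha)}{|\log\alpha|}\le\frac1{d+\psi_1^*(\mu)}\le\frac1{d+\mu^+}.
\end{align}
If $\mu>0$, then also $d+\psi_1^*(\mu)\ge\kappa\mu$. For i.i.d.\ samples with $f_1\propto f_0^{1-s}\tf_1^{\,s}$ for some $s>0$ and $0<D_{10}<\infty$, no procedure with $\pfa\le\alpha$ has a constant smaller than $1/(d+\psi_1^*(\mu))$.
\end{theorem}
\begin{IEEEproof}
Markov's inequality, along values of $s$ that approach the infimum, gives $\pr_\infty(\tLambda_{k:n}>A_{k,n})\le\alpha/(2n^3\bPi_n)$. Hence $\pfa(\hat\tau_\alpha)\le\sum_n\alpha/(2n^2)<\alpha$.

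For $s\le1$ we have $\E_\infty\tLambda_{k:n}^s\le1$. This implies $\psi_1^*(\mu)\ge\mu^+$. It also implies that $A_{k,n}=0$ once $2n^3\bPi_n<\alpha$. So $\hat\tau_\alpha$ has a deterministic upper bound of order $|\log\alpha|$.

Choose $s>0$ and a real $p>\psi_1(s)$ with $D=d+s\mu-p>0$. For $\epsilon>0$ and $n=\lceil(1+\epsilon)|\log\alpha|/D\rceil$,
\begin{align}
s\log A_{1,n}\le|\log\alpha|+n(p-d)+o(n)\le n\Big(s\mu-\frac{\epsilon D}{1+\epsilon}\Big)+o(n).
\end{align}
Conditioning on $\theta$ in \eqref{eqn:wlln} shows that $n^{-1}\log\tLambda_{1:n}\to\mu$ in $\pr$-probability. Thus $\pr(\hat\tau_\alpha>n)\to0$, and $\E\hat\tau_\alpha\le n+o(|\log\alpha|)$. Letting $\epsilon\to0$ and $D\uparrow d+\psi_1^*(\mu)$ proves \eqref{eqn:any}.

If $s\ge1$ and $\psi(s)<d$, then $d+\psi_1^*(\mu)>s\mu$, because $\psi_1(s)\le\psi(s)$. For $\mu>0$, Lemma \ref{lem:kappa}(a) now gives $d+\psi_1^*(\mu)\ge\kappa\mu$. Finally, in the stated i.i.d.\ models, $D_{10}=s\mu-\psi_1(s)\le\psi_1^*(\mu)$. The last claim then follows from \eqref{eqn:tv}.
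\end{IEEEproof}

\section{Numerical Results}

We evaluate the leading constants in the example of \cite{WY16}. The samples are independent bivariate Gaussian vectors with zero means and unit variances. Their correlation changes from $0$ to $0.5$, while the detector assumes the value $\tilde\rho$. The prior is geometric with $p_0=0.1$, so $d=-\log0.9$. Gaussian integration gives, for $1\le s<1+1/\tilde\rho$,
\begin{align}
\mu=-\frac12\log(1-\tilde\rho^2)+\frac{\tilde\rho(0.5-\tilde\rho)}{1-\tilde\rho^2},\qquad
\psi(s)=-\frac{s-1}2\log(1-\tilde\rho^2)-\frac12\log\big(1-(s-1)^2\tilde\rho^2\big).
\end{align}
Theorem \ref{thm:third} applies with $\beta=0$. Solving $\psi(\kappa)=d$ gives the following coefficients of $|\log\alpha|$, which are common to CUSUM and SR.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$\tilde\rho$ & $\mu$ & $\kappa$ & Bound $1/\mu$ of \cite{WY16} & Exact value $1/(\kappa\mu)$\\ \hline
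0.5 (matched) & 0.1438 & 1.504 & 6.95 & 4.62\\
0.4 & 0.1348 & 1.717 & 7.42 & 4.32\\
0.3 & 0.1131 & 2.073 & 8.84 & 4.26
\end{tabular}
\end{center}

The lower bound \eqref{eqn:tv} over all procedures is $4.01$. For $\tilde\rho=0.3$, the bound \eqref{eqn:wy} is too large by a factor of more than two. It also ranks the three models in the wrong order. Underestimating the correlation lowers the drift, but it lowers the required threshold by a larger factor. This agrees with the smaller PFA of the mismatched model in the simulations of \cite{WY16}, and with the finding of \cite{CM26} that the log-likelihood ratio is not the best CUSUM score when $d>0$.

\section{Conclusions}

At a given PFA, the delay of the mismatched CUSUM and SR procedures is governed by the product $\kappa(D_{10}-\tD_{11})$. This holds for general dependent data under a condition that is sharp in terms of strong mixing rates, and a law of large numbers alone is not enough. For Markov-modulated data the delay is determined up to a vanishing error. When the prior has an exponential tail, time-varying thresholds remove both the dependence condition and the restriction to positive drift.

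\end{document}
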